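# Truly Linear in $k$: Faster CCA and Generalized Eigendecomposition via Output Feedback

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider computing the top $k$ generalized eigenvectors ($k$-GenEV) and the top $k$ canonical-correlation pairs ($k$-CCA) in dimension $d$. The doubly-accelerated algorithms of Allen-Zhu and Li use $\widetilde O(k/\sqrt\varepsilon)$ linear solves, and spend $\widetilde O(k^2d/\sqrt\varepsilon)$ further time keeping vectors orthogonal. On sparse inputs the second cost dominates as $k$ grows.

We replace it by $\widetilde O(k^\omega/\sqrt\varepsilon)$, where $\omega$ is the matrix multiplication exponent. Our algorithms remain doubly-accelerated and gap-free, output all $k$ vectors explicitly, and use polylogarithmic precision. Their running time is nearly linear in $k$ for all $k\le d^{1/(\omega-1)}$. In this range, for sparse well-conditioned inputs and constant $\varepsilon$, it is nearly linear in the *size of the output*. The main idea is to stabilize the Chebyshev recurrence by a feedback controller that sees only a sketch of the iterates.

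## 1 Introduction

Let $A,B\in\mathbb R^{d\times d}$ be symmetric, with $B\succ0$. The solutions of $Av=\lambda Bv$ have eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_d|$, and $k$-GenEV asks for $B$-orthonormal approximations to the first $k$ eigenvectors.

In $k$-CCA the input is two views $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$ of the same samples, and $d=d_x+d_y$. One seeks the $k$ most correlated pairs of directions, whose correlations are $\sigma_1\ge\dots\ge\sigma_k$.

Improving on Ge *et al.* [10], Allen-Zhu and Li [1] solved $k$-GenEV in time

$$\widetilde O\Big(\frac{k\,\mathsf{nnz}(B)\sqrt\kappa+k\,\mathsf{nnz}(A)}{\sqrt\varepsilon}+\frac{k^2d}{\sqrt\varepsilon}\Big),$$

and proved a similar bound for $k$-CCA. Here $\kappa$ is the condition number of $B$, and $\varepsilon$ is either the relative error or the relative gap $\mathsf{gap}=1-|\lambda_{k+1}/\lambda_k|$.

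This bound is quadratic in $k$. If $A$ and $B$ have $O(1)$ nonzeros per row, the last term is the largest as soon as $k>\sqrt\kappa$. There are two obstacles to removing it.

### Challenge 1: Orthogonality

The answer consists of $k$ dense orthonormal vectors. Forming the Gram matrix of a dense $d\times k$ block, even once, takes $dk^2$ operations classically and $dk^{\omega-1}$ by fast square matrix multiplication. A method that is linear in $k$ must produce an orthonormal basis without such a product.

### Challenge 2: Precision

Acceleration comes from polynomials of degree about $1/\sqrt\varepsilon$. If $|\lambda_1|\ge2|\lambda_k|$, these can magnify the first eigenvector by $2^{\Omega(1/\sqrt\varepsilon)}$ relative to the $k$-th. Postponing orthogonalization then requires $\Omega(1/\sqrt\varepsilon)$ correct bits from each linear solve, which cancels the acceleration. The method of [1] avoids this growth by projecting out the known eigenvectors at every step, and these projections are the source of its $k^2d/\sqrt\varepsilon$ term.

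### 1.1 Our Main Results

Our algorithms `FeedbackEV` and `FeedbackCCA` overcome both obstacles. Their running times are

$$\widetilde O\Big(\frac{k\,\mathsf{nnz}(B)\sqrt\kappa+k\,\mathsf{nnz}(A)+k^\omega}{\sqrt\varepsilon}\Big)
\quad\text{and}\quad
\widetilde O\Big(\frac{k\,\mathsf{nnz}(X,Y)\big(1+\sqrt{\kappa'/n}\big)+k^\omega}{\sqrt\varepsilon}\Big),$$

where $\kappa'$ is the stochastic condition number of Definition 2.2. The gap-dependent versions have $\mathsf{gap}$ in place of $\varepsilon$.

| Algorithm | Running time | gap-free? |
|---|---|---|
| GenELin, CCALin [10] | $\widetilde O\big((k\Upsilon+k^2d)/\mathsf{gap}\big)$ | no |
| LazyEV, LazyCCA [1] | $\widetilde O\big((k\Upsilon+k^2d)/\sqrt{\mathsf{gap}}\big)$ | no |
| LazyEV, LazyCCA [1] | $\widetilde O\big((k\Upsilon+k^2d)/\sqrt\varepsilon\big)$ | yes |
| **Theorems 4.2 and 6.1** | $\widetilde O\big((k\Upsilon+k^\omega)/\sqrt{\mathsf{gap}}\big)$ | no |
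| **Theorems 4.3 and 6.2** | $\widetilde O\big((k\Upsilon+k^\omega)/\sqrt\varepsilon\big)$ | yes |

Table 1: For GenEV, $\Upsilon=\mathsf{nnz}(B)\sqrt\kappa+\mathsf{nnz}(A)$. For CCA, $\Upsilon=\mathsf{nnz}(X,Y)(1+\sqrt{\kappa'/n})$. The earlier bounds count arithmetic operations, and ours count bit operations.

- Since $k^\omega\le k^2d$, our bounds are never worse than the others in the table, up to logarithms.
- For $k\le\Upsilon^{1/(\omega-1)}$, our total time is that of the $\widetilde O(k/\sqrt\varepsilon)$ solves. The recent bound of $9/4$ on the matrix multiplication exponent [17, 18] makes this range include every $k\le d^{0.79}$. With classical multiplication it includes every $k\le\sqrt d$.
- If moreover $\Upsilon=\widetilde O(d)$, we gain a factor $k$ over [1]. For constant $\varepsilon$ our time is then $\widetilde O(kd)$, which is optimal up to logarithms for writing down the answer.

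For example, let $\Upsilon=O(d)$, $k=d^{3/4}$ and $\varepsilon$ be constant. The bound of [1] is $d^{2.5}$. A single orthogonalization at cost $dk^{\omega-1}$ takes about $d^{1.94}$. Our entire algorithm takes $\widetilde O(d^{1.75})$.

**Other Contributions.** The error in our $i$-th Rayleigh quotient is $\varepsilon|\lambda_{k+1}|$, compared with $\varepsilon|\lambda_i|$ in [1]. This is the per-vector form that Musco and Musco [16] obtained for PCA. Our analysis also covers all rounding errors, including those of the stochastic solver.

**Scope.** We do not reduce the term $k\Upsilon/\sqrt\varepsilon$, and our bounds are incomparable with the doubly-stochastic side results of [1]. Our guarantees, including orthonormality, hold up to an additive error $\eta$ that enters the time polylogarithmically. The constants and logarithmic factors are large, and we have not optimized them.

### 1.2 Our Side Result on PCA

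Let $X\in\mathbb R^{n\times d}$ have $\|X\|\le1$. In $\widetilde O\big((k\,\mathsf{nnz}(X)+k^\omega)/\sqrt\varepsilon\big)$ bit operations we find, to within $\eta$, an orthonormal $V\in\mathbb R^{d\times k}$ with

$$\|X-XVV^\top\|\le(1+\varepsilon)\,\mathrm{sv}_{k+1}(X)+\eta ,$$

where $\mathrm{sv}_i$ is the $i$-th singular value (see Appendix E.2). The bounds for block Krylov iteration [16], for LazySVD [2], and for its finite-precision version by Kacham and Woodruff [13] all contain a term of the form dimension times a superlinear power of $k$.

### 1.3 Other Related Works

Mai and Johansson [14] matched the gap-dependent doubly-accelerated rate by a momentum power method, which still orthonormalizes dense blocks. Sobczyk *et al.* [22] compute invariant subspaces of definite pencils in finite precision in about $d^\omega$ time. We know of no earlier doubly-accelerated method whose total time is nearly linear in $k$ on sparse inputs.

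Several of our ingredients have precedents.

- *Implicit bases.* Eberly *et al.* [8] use structured blocks to make block Krylov inner products cheap in exact linear algebra. Filter diagonalization [25] forms Rayleigh–Ritz matrices from correlation data. Closest to our treatment of Challenge 1 are the basis-less preconditioners and Q-less factorizations of Balabanov *et al.* [3, 4].
- *Rational filters.* Our filter is of the kind obtained from the trapezoid rule on an ellipse [11].
- *Feedback.* Our controller combines Wielandt deflation (see [20]) with the idea of a residual mode filter [5]. Its robustness follows from a small-gain argument [26]. Lowering the permitted growth rate in stages resembles discount annealing [19].

Our contribution is to show that such a controller can be learned and run within the accelerated budget, without explicit eigenvectors, and that it can replace deflation.

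## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean or spectral, and "within $\eta$" refers to it. A matrix is *orthonormal* if its columns are, and $S^+$ denotes the pseudoinverse of $S$. As in [1], $\mathsf{nnz}$ of a matrix is taken to be at least each of its dimensions, and $\mathsf{nnz}(X,Y)=\mathsf{nnz}(X)+\mathsf{nnz}(Y)$. We let $\omega$ be any constant in $(2,3]$ that exceeds the matrix multiplication exponent.

Time means bit operations, and input entries are fixed-point numbers of polylogarithmic length. The notation $\widetilde O$ hides factors polylogarithmic in dimensions, norms, condition numbers, and the reciprocals of accuracies and failure probabilities. Throughout, $\varepsilon,\eta,p\in(0,1/2]$.

**Definition 2.1** (GenEV). *The input is scaled so that $I/\kappa\preceq B\preceq I$ and $-B\preceq A\preceq B$, with $\kappa$ known, and $1\le k<d$. If $(\lambda_i,u_i)$ are the orthonormal eigenpairs of $B^{-1/2}AB^{-1/2}$, the generalized eigenvectors are $B^{-1/2}u_i$.*

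**Definition 2.2** (CCA). *Let $S_{xx}=X^\top X/n$, $S_{yy}=Y^\top Y/n$ and $S_{xy}=X^\top Y/n$. The input is scaled so that all rows have norm at most $1$ and $S_{xx},S_{yy}\succeq I/\kappa'$, with $\kappa'$ known, and $1\le k<\min\{d_x,d_y\}$. The correlations $\sigma_i$ are the singular values of*
$$J=S_{xx}^{-1/2}S_{xy}S_{yy}^{-1/2}.$$
*The canonical vectors are its left and right singular vectors, multiplied by $S_{xx}^{-1/2}$ and $S_{yy}^{-1/2}$ respectively.*

Up to a factor $2$, this is the $\kappa'$ of [1]. We use four standard tools.

**Fact 2.3** (fast embedding [7, 24]). *There is a random $\Omega\in\mathbb R^{d\times m}$, with $m=O((k+\log(d/p))\log(2k/p))$ and $\|\Omega\|\le\sqrt{2d}$, such that $\Omega$ and $\Omega^\top$ can be applied to a vector in time $\widetilde O(d)$. For any fixed subspace of dimension $k+1$, with probability $1-p$, every $u$ in it satisfies $\|\Omega^\top u\|\ge\|u\|/2$.*

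One takes a subsampled randomized Hadamard transform, or the identity if $m$ would exceed $d$.

**Fact 2.4** (diagonalization [6, 21]). *Given a symmetric $S\in\mathbb R^{m\times m}$ and $\delta>0$, in time $\widetilde O(m^\omega)$ and with probability $1-p$ one can compute a diagonal $\Sigma$, and a matrix within $\delta$ of an orthogonal $E$, such that $\|S-E\Sigma E^\top\|\le\delta$.*

The cited algorithms work over $\mathbb C$. To get real vectors, first add a random real diagonal matrix of norm at most $\delta/2$. By Minami's estimate [15], the eigenvalues are then separated by $\mathsf{poly}(\delta p/m)$ with probability $1-p/2$. Sufficiently accurate eigenvectors are therefore real up to a phase, which can be removed. Fact 2.4 also lets us invert polynomially conditioned matrices in time $\widetilde O(m^\omega)$.

**Fact 2.5** (online convolution [12]). *Let $h_1,h_2,\dots$ be given $m\times m$ matrices, and let $m\times m$ matrices $c_0,\dots,c_{t^*}$ arrive one at a time. In total time $\widetilde O(t^*m^\omega)$, one can produce each sum $\sum_{i=1}^th_ic_{t-i}$ before $c_t$ arrives.*

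Indeed, recurse on the first half of the time interval, compute its effect on the second half by FFT, and recurse on the second half.

**Fact 2.6.** *For symmetric $S,S'\in\mathbb R^{d\times d}$ and Lipschitz $\varphi:\mathbb R\to\mathbb C$, we have $\|\varphi(S)-\varphi(S')\|\le\sqrt d\,\mathrm{Lip}(\varphi)\|S-S'\|$.*

To see this, take eigenpairs $(s,e)$ of $S$ and $(s',e')$ of $S'$. Then $e^\top(\varphi(S)-\varphi(S'))e'=(\varphi(s)-\varphi(s'))e^\top e'$, and one compares Frobenius norms.

**Power series.** For $a(w)=\sum_{t\ge0}a_tw^t$ with matrix coefficients, define the submultiplicative norm
$$\|a\|_\beta=\sum_{t\ge0}e^{-\beta t}\|a_t\|.$$
Put $z=z(w)=(w+w^{-1})/2$. The *growth rate* of a real number $x$ is $\rho(x)=\operatorname{arccosh}\max\{1,|x|\}$.

If $x=(\zeta+\zeta^{-1})/2$, then $(z-x)^{-1}=2w/((1-\zeta w)(1-w/\zeta))$. Hence
$$(z-x)^{-1}=\sum_{t\ge1}R_t(x)w^t,\qquad |R_t(x)|\le2te^{t\rho(x)}.\tag{2.1}$$
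Since $\sum_tte^{-\alpha t}\le\alpha^{-2}$, a symmetric matrix $S$ whose eigenvalues all have growth rate at most $\beta/2$ satisfies
$$\|(zI-S)^{-1}\|_\beta\le8/\beta^2.\tag{2.2}$$

The following solver times are known. Appendix A verifies them in finite precision.

**Lemma 2.7.** *One can apply $B^{-1}$ to a vector, to error $\delta$, in time $\widetilde O(\mathsf{nnz}(B)\sqrt\kappa)$. With probability $1-p$, one can do the same for $S_{xx}^{-1}$ and $S_{yy}^{-1}$ in time $\widetilde O(\mathsf{nnz}(X,Y)(1+\sqrt{\kappa'/n}))$.*

## 3 Chebyshev Filtering via Output Feedback

Let $M\in\mathbb R^{d\times d}$ be symmetric, with orthonormal eigenpairs $(\lambda_i,u_i)$ and $1\ge|\lambda_1|\ge\dots\ge|\lambda_d|$. Write $U_k=(u_1,\dots,u_k)$.

**Definition 3.1.** *A matrix $G\in\mathbb R^{d\times m}$ is a **probe** if $\|G^\top u\|\ge\|u\|$ for all $u\in\mathrm{span}(u_1,\dots,u_{k+1})$. The pair $(M,G)$ has **cost** $\Upsilon$ if each of the vector operations*
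$$x\mapsto Mx,\qquad c\mapsto Gc,\qquad x\mapsto G^\top x,\qquad (x,y,\alpha)\mapsto x+\alpha y$$
*can be performed to any error $\delta$, with any failure probability, in time $\widetilde O(\Upsilon)$. Vectors of $\mathbb R^d$ may be stored in any fixed basis.*

Our algorithms use only these operations on $d$-dimensional vectors. In particular, they never form pairwise inner products of dense vectors directly.

**Parameters.** Fix a probe $G$, and put
$$\mathcal T=\frac{m\Upsilon+m^\omega}{\sqrt\varepsilon},\qquad D\ge\max\{10^6,\ d,\ m,\ \|G\|,\ 100/\varepsilon,\ 4/\eta,\ 1/p\},$$
with $D$ polynomial in these quantities. Randomized subroutines are called $D^{O(1)}$ times. We give them total failure probability at most $p$ and condition on their success.

For a threshold $\tau\in[\eta/4,1]$, let
$$H=M/\tau,\qquad \mu_i=\lambda_i/\tau,\qquad\rho_i=\rho(\mu_i).$$
Thus $\|H\|\le D$. The *levels* are $\beta=\sqrt\varepsilon,2\sqrt\varepsilon,4\sqrt\varepsilon,\dots,\beta_0$, where $\beta_0$ is the first that is at least $2\ln(2D)$. At level $\beta$, let $N$ be the least even integer with $N\ge7200\ln D/\beta$. Then
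$$\beta^{-2}\le D/100,\qquad\beta\le4\ln(2D),\qquad D^{7200}\le e^{\beta N}\le D^{7210},\qquad \max\{N,N/(4\beta)\}\le D^2.\tag{3.1}$$

**The closed loop.** Let $K\in\mathbb R^{m\times m}$, and let $h=\sum_{t\ge1}h_tw^t$ have real $m\times m$ coefficients. Given input series $b$ and $r$, start from $x_{-1}=x_0=0$ and iterate
$$c_t=r_t-K\Big(G^\top x_t-\sum_{i=1}^th_ic_{t-i}\Big),\qquad x_{t+1}=2(Hx_t+Gc_t+b_t)-x_{t-1}.\tag{3.2}$$
Here $x_t,b_t\in\mathbb R^{d\times m}$ and $c_t,r_t\in\mathbb R^{m\times m}$. As an identity of formal series, (3.2) reads
$$c=r-K(G^\top x-hc),\qquad(zI-H)x=Gc+b.\tag{3.3}$$

**Definition 3.2.** *The pair $(K,h)$ is a **$\beta$-controller** if $\|K\|,\|h\|_\beta\le D^4$ and, for all inputs,*
$$\|x\|_\beta+\|c\|_\beta\le D^9\big(\|b\|_\beta+\|r\|_\beta\big).$$

**The filter.** Let $T_N$ be the Chebyshev polynomial of degree $N$, and let $s=\cosh(2\beta N)$. Define
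$$F(x)=\frac{s\,T_N(x)}{s+T_N(x)}.$$
This even function follows $T_N$ until it saturates at $s=D^{O(1)}$. For $|x|\ge1$ we have $T_N(x)=\cosh(N\rho(x))$ and $\frac12\min\{s,T_N\}\le F\le T_N$. Therefore
$$|F(x)|\le2e^{N\rho(x)}\ \text{ for all }x,\qquad F(x)\ge\tfrac14e^{N\min\{\rho(x),2\beta\}}\ \text{ for }|x|\ge1.\tag{3.4}$$
The poles of $F$ are $z_j=z(w_j)$, where $w_j=e^{-2\beta+\mathrm i\pi(2j+1)/N}$ and $0\le j<N$. They are distinct. Because $N$ is even,
$$|\operatorname{Im}z_j|\ge\sinh(2\beta)\sin(\pi/N)\ge4\beta/N\ge D^{-2}.\tag{3.5}$$

**Theorem 3.3** (filtering). *Given a $\beta$-controller and $Y\in\mathbb R^{d\times m}$, one can compute $F(H)Y$ and all $N$ matrices $g_j=G^\top(z_jI-H)^{-1}G$, to any error $\nu$, in time $\widetilde O(\mathcal T)$.*

Algorithm 1 finds controllers, one level at a time.

---

**Algorithm 1** `Stabilize`$(\tau)$

1. Set $\beta\leftarrow\beta_0$ and $(K,h)\leftarrow(0,0)$.
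2. Estimate $\mathrm{sv}_{k+1}(F(H)G)$ to within $1$. If the estimate exceeds $e^{\beta N/16}$, **reject**.
3. If $\beta=\sqrt\varepsilon$, **accept** and return $(K,h)$.
4. Replace $(K,h)$ by a $\beta/2$-controller using Lemma D.2. Halve $\beta$ and go to Line 2.

---

**Theorem 3.4** (`Stabilize`). *Algorithm 1 runs in time $\widetilde O(\mathcal T)$. If it rejects, then $|\lambda_{k+1}|\ge\tau\cosh(\sqrt\varepsilon/20)$. If it accepts, then $|\lambda_{k+1}|\le\tau\cosh(\sqrt\varepsilon/12)$ and it returns a $\sqrt\varepsilon$-controller.*

## 4 FeedbackEV: Our Algorithm for Generalized Eigendecomposition

`FeedbackEV` searches for a threshold just below $|\lambda_{k+1}|$ and then performs one Rayleigh–Ritz step.

---

**Algorithm 2** `FeedbackEV`$(M,G,k,\varepsilon,\eta,p)$

1. If `Stabilize`$(\eta/4)$ accepts, set $\tau\leftarrow\eta/4$ and go to Line 3.
2. Bisect $[\eta/4,1]$, keeping a rejected left endpoint $\tau_-$ and an accepted right endpoint $\tau$, until $\tau\cosh(\sqrt\varepsilon/24)\le\tau_-\cosh(\sqrt\varepsilon/20)$.
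3. Set $\beta=\sqrt\varepsilon$ and $q=\lceil\beta N\rceil$. Using the controller for $\tau$, apply Lemma C.1 to
$$Z=\big[\,G,\ \ F(H)G,\ \ (I+H)^qF(H)G,\ \ (I-H)^qF(H)G\,\big].$$
4. Return the $k$ Ritz values of largest magnitude, multiplied by $\tau$, and their Ritz vectors.

---

**Theorem 4.1** (`FeedbackEV`). *Let $G$ be a probe, and let $(M,G)$ have cost $\Upsilon$. Algorithm 2 runs in time $\widetilde O((m\Upsilon+m^\omega)/\sqrt\varepsilon)$. With probability $1-p$, it returns $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_k)$ and a matrix within $\eta$ of an orthonormal $V\in\mathbb R^{d\times k}$ with the following properties.*

*(a) Diagonal form: $\|V^\top MV-\Theta\|\le\eta$.*

*(b) Per-vector guarantee: $|\lambda_i|-\varepsilon|\lambda_{k+1}|-\eta\le|\theta_i|\le|\lambda_i|+\eta$ for all $i\le k$.*

*(c) Recovery above the threshold: put $\bar\lambda=(1+\varepsilon)|\lambda_{k+1}|+\eta$. Every $1$-Lipschitz $\varphi$ that vanishes on $[-\bar\lambda,\bar\lambda]$ satisfies $\|\varphi(M)-V\varphi(\Theta)V^\top\|\le\eta$.*

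Taking $M=B^{-1/2}AB^{-1/2}$ gives the counterparts of Theorems 4.3 and 4.4 of [1].

**Theorem 4.2** (gap-dependent $k$-GenEV). *Suppose we are given $0<\mathsf{gap}\le1-|\lambda_{k+1}/\lambda_k|$ and $0<\lambda_*\le|\lambda_k|$. Let $\mathbb W$ hold the generalized eigenvectors of index greater than $k$. With probability $1-p$, one can compute a matrix within $\eta$ of some $\mathbb V\in\mathbb R^{d\times k}$ satisfying*
$$\mathbb V^\top B\mathbb V=I,\qquad\|\mathbb V^\top B\mathbb W\|\le\eta.$$
*The time is $\widetilde O\big((k\,\mathsf{nnz}(B)\sqrt\kappa+k\,\mathsf{nnz}(A)+k^\omega)/\sqrt{\mathsf{gap}}\big)$, with polylogarithmic dependence on $1/\lambda_*$.*

**Theorem 4.3** (gap-free $k$-GenEV). *With probability $1-p$, one can compute a matrix within $\eta$ of some $\mathbb V=(v_1,\dots,v_k)$ satisfying $\mathbb V^\top B\mathbb V=I$ and*
$$|\lambda_i|-\varepsilon|\lambda_{k+1}|-\eta\le|v_i^\top Av_i|\le|\lambda_i|+\eta\quad(i\le k),\qquad\max_{y\ne0,\ y^\top B\mathbb V=0}\frac{|y^\top Ay|}{y^\top By}\le(1+\varepsilon)|\lambda_{k+1}|+\eta.$$
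*The time is $\widetilde O\big((k\,\mathsf{nnz}(B)\sqrt\kappa+k\,\mathsf{nnz}(A)+k^\omega)/\sqrt\varepsilon\big)$.*

## 5 Ideas Behind Theorem 4.1

### 5.1 Orthogonality Without Dense Products

Let $Z=F(H)G$, and let $C$ be a small matrix. Then
$$Z^\top Z=G^\top\big(F(H)Z\big),\qquad ZC=F(H)(GC).$$
Since $G$ is a fast transform, both right-hand sides cost one more application of the filter. These two operations suffice for orthonormalization and for Rayleigh–Ritz. Challenge 1 thus reduces to applying $F(H)$ without deflation.

### 5.2 Deflation Without Eigenvectors

Let $U$ hold the eigenvectors along which the Chebyshev recurrence grows too fast. If we knew the coordinates $U^\top x_t$, a correction $Gc_t$ could cancel that growth. Computing them directly is too expensive, so we observe $G^\top x_t$ instead.

This observation also contains the remaining eigendirections, and our own corrections excite those. Their response is a convolution of past corrections with a fixed sequence $h$ of small matrices, which (3.2) subtracts. The resulting loop amplifies errors only polynomially in the norm $\|\cdot\|_\beta$.

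Feedback changes the quantity being computed. We undo this by choosing $r$ so that $c(w_j)=0$ for every $j$. Then $x(w_j)=(z_jI-H)^{-1}b(w_j)$, so one run of the loop supplies all $N$ terms in the partial fraction expansion of $F$.

### 5.3 Learning the Controller

The controller depends on eigenvectors that we have not yet found. However, the filter at level $\beta$ already isolates every eigenvector of growth rate at least $\beta/8$. That is enough to build a controller at level $\beta/2$.

A controller only has to meet a fixed tolerance, after which Theorem 3.3 delivers any accuracy we ask for. Errors therefore do not accumulate across levels.

## 6 FeedbackCCA: Our Algorithm for Canonical Correlation Analysis

`FeedbackCCA` runs `FeedbackEV` on $M=JJ^\top$, storing each vector $x$ as $S_{xx}^{-1/2}x$. This yields $\Theta$ and a stored matrix $\widehat\Phi$. The algorithm returns $\widehat\Phi$ and
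$$\widehat\Psi=S_{yy}^{-1}S_{xy}^\top\widehat\Phi\,\Theta^{-1/2}.$$
As $\Theta$ is diagonal, this last step consists of $k$ solves and a column scaling.

In both theorems below we are given $0<\sigma_*\le\sigma_k$, and the time depends polylogarithmically on $1/\sigma_*$. With probability $1-p$, the outputs are within $\eta$ of matrices $\Phi=(\phi_1,\dots,\phi_k)$ and $\Psi=(\psi_1,\dots,\psi_k)$ that satisfy $\Phi^\top S_{xx}\Phi=\Psi^\top S_{yy}\Psi=I$ and have the stated properties.

**Theorem 6.1** (gap-dependent $k$-CCA). *Suppose we are given $0<\mathsf{gap}\le1-\sigma_{k+1}/\sigma_k$. Let $\mathbb W_x,\mathbb W_y$ hold the canonical vectors of index greater than $k$. In time*
$$\widetilde O\Big(\big(k\,\mathsf{nnz}(X,Y)(1+\sqrt{\kappa'/n})+k^\omega\big)/\sqrt{\mathsf{gap}}\Big),$$
*`FeedbackCCA` achieves $\|\Phi^\top S_{xx}\mathbb W_x\|\le\eta$ and $\|\Psi^\top S_{yy}\mathbb W_y\|\le\eta$.*

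**Theorem 6.2** (gap-free $k$-CCA). *In the same time with $\varepsilon$ in place of $\mathsf{gap}$, `FeedbackCCA` achieves:*

- *$\sigma_i-\varepsilon\sigma_{k+1}-\eta\le\phi_i^\top S_{xy}\psi_i\le\sigma_i+\eta$ for all $i\le k$;*
- *$\phi^\top S_{xy}\psi\le(1+\varepsilon)\sigma_{k+1}+\eta$ whenever $\phi^\top S_{xx}\phi=\psi^\top S_{yy}\psi=1$ and $\phi^\top S_{xx}\Phi=0$.*

# Appendix

## A Proof of Lemma 2.7

Let $I/\kappa\preceq S\preceq I$. Choose $w_0=e^{-\beta}\in(0,1)$ with $z(w_0)=1+1/\kappa$, so that $\beta=\Theta(\kappa^{-1/2})$. The matrix $S'=z(w_0)I-S$ has norm at most $1$. Hence
$$S^{-1}b=\sum_tx_tw_0^t,\qquad\text{where } x=(zI-S')^{-1}b.$$
The coefficients satisfy $x_0=0$, $x_1=2b$ and $x_{t+1}=2S'x_t-x_{t-1}$.

By (2.1) we have $\|x_t\|\le2t\|b\|$, so $\widetilde O(\sqrt\kappa)$ terms suffice. By (2.2), an error $\delta'$ in each step changes the sum by $O(\kappa^{3/2}\delta')$. Thus $\widetilde O(\sqrt\kappa)$ approximate products with $S$ suffice to apply $S^{-1}$. This proves the first claim.

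For the second, we combine a proximal outer iteration, as in [9], with the randomized Kaczmarz method [23]. Let $P=(I+X^\top X)^{-1}$. Then
$$S_{xx}^{-1}=n(I-P)^{-1}P,\qquad(1+\kappa'/n)^{-1}I\preceq I-P\preceq I.$$
By the first part, it suffices to apply $P$ in time $\widetilde O(\mathsf{nnz}(X))$.

The vector $Pb$ is the first block of the orthogonal projection of $(b,0)$ onto the kernel of $[X,-I]$. Start from $(b,0)$, and repeatedly project onto the hyperplane orthogonal to a uniformly random row of this matrix. The error stays in the row space. The rows have squared norm at most $2$, and all $n$ singular values are at least $1$. So each step multiplies the expected squared error by at most $1-1/(2n)$.

By Markov's inequality, $\widetilde O(n)$ steps suffice. By a Chernoff bound, each row is used $\widetilde O(1)$ times. A step touches only the support of its row. Projections are nonexpansive, so rounding errors at most add up. The same argument applies to $Y$. $\square$

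## B Proofs for Section 3: Feedback and Filtering

### B.1 A Robust Controller

**Lemma B.1.** *Let $U$ consist of some columns of $U_k$, with $HU=U\Lambda$. Suppose all the other eigenvalues of $H$ have growth rate at most $\beta/2$. Put*
$$\Pi=I-UU^\top,\qquad R=\Pi(zI-H)^{-1},\qquad\Gamma=U^\top G,\qquad K=\Gamma^+\Lambda(\Gamma^+)^\top,\qquad h=G^\top RG.$$
*If $\|\widehat K-K\|\le D^{-13}$, $\widehat h_0=0$ and $\|\widehat h-h\|_\beta\le D^{-13}$, then $(\widehat K,\widehat h)$ is a $\beta$-controller.*

*Proof.* Since $G$ is a probe, $\Gamma\Gamma^+=I$ and $\|\Gamma^+\|\le1$, so $\|K\|\le D$. By (2.2) and (3.1), both $\|R\|_\beta$ and $\|z^{-1}\|_\beta$ are at most $D$. Hence $\|h\|_\beta\le D^3$, and the size bounds of Definition 3.2 hold for $(\widehat K,\widehat h)$.

*The exact pair.* Consider the loop with $(K,h)$, and let $a=U^\top x$. By (3.3), $\Pi x=R(Gc+b)$. Therefore
$$G^\top x-hc=\Gamma^\top a+G^\top Rb.$$
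Set $r'=r-KG^\top Rb$. Since $K\Gamma^\top=\Gamma^+\Lambda$, we get $c=r'-\Gamma^+\Lambda a$. Substitute this into $(zI-\Lambda)a=\Gamma c+U^\top b$. The terms in $\Lambda$ cancel, leaving
$$za=\Gamma r'+U^\top b.$$
With $\iota=\|b\|_\beta+\|r\|_\beta$, we obtain in turn
$$\|r'\|_\beta\le D^3\iota,\qquad\|a\|_\beta\le2D^5\iota,\qquad\|c\|_\beta\le3D^6\iota,\qquad\|\Pi x\|_\beta\le4D^8\iota.$$
Thus $\|x\|_\beta+\|c\|_\beta\le D^9\iota/2$. Outputs up to time $t$ depend only on inputs up to time $t$. So this bound also holds with all the norms truncated at $t$.

*The perturbed pair.* The loop with $(\widehat K,\widehat h)$ is the loop with $(K,h)$ and with $r$ replaced by
$$r+(K-\widehat K)G^\top x+(\widehat K\widehat h-Kh)c.$$
The factors multiplying $x$ and $c$ have norm at most $D^{-9}$. Let $\Xi_t$ be $\|x\|_\beta+\|c\|_\beta$ truncated at time $t$, which is finite. Then $\Xi_t\le\frac12D^9(\iota+D^{-9}\Xi_t)$. Hence $\Xi_t\le D^9\iota$ for every $t$. $\square$

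### B.2 Proof of Theorem 3.3

We first describe three runs of (3.2) in exact arithmetic and with infinite horizon. Their outputs have finite $\beta$-norm, so they converge at each $w_j$. By (3.3) and (3.5),
$$x(w_j)=(z_jI-H)^{-1}\big(Gc(w_j)+b(w_j)\big).\tag{B.1}$$

*Run 1* uses $b=0$ and the constant series $r=I$. Then $G^\top x^{(1)}(w_j)=g_jc^{(1)}(w_j)$, and (3.3) gives
$$\big(I+K(g_j-h(w_j))\big)\,c^{(1)}(w_j)=I.$$
By (3.5), $\|g_j\|\le D^4$. So $c^{(1)}(w_j)$ and its inverse both have norm $D^{O(1)}$, and we recover
$$g_j=G^\top x^{(1)}(w_j)\,c^{(1)}(w_j)^{-1}.$$

*Run 2* uses the constant series $b=Y$, and $r=0$.

*Run 3* uses $b=Y$ and the polynomial $r$ of degree less than $N$ with
$$r(w_j)=-c^{(1)}(w_j)^{-1}c^{(2)}(w_j).$$
Its coefficients $r_t=\frac1N\sum_jr(w_j)w_j^{-t}$ are real by conjugate symmetry. By (3.1), $\|r\|_\beta\le D^{O(1)}\|Y\|$.

The loop is linear and time-invariant, so $c^{(3)}=c^{(2)}+c^{(1)}r$. This vanishes at every $w_j$. By (B.1), $x^{(3)}(w_j)=(z_jI-H)^{-1}Y$.

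The partial fraction expansion of $F$ is
$$F(x)=s+\sum_j\frac{\alpha_j}{z_j-x},\qquad\alpha_j=\frac{s^2}{T_N'(z_j)}=\frac{s^2(w_j-w_j^{-1})}{2N\sinh(2\beta N)}.$$
In particular $|\alpha_j|\le D^{O(1)}$. It follows that
$$F(H)Y=sY+\sum_t\gamma_tx^{(3)}_t,\qquad\gamma_t=\sum_j\alpha_jw_j^t\in\mathbb R.\tag{B.2}$$

*Accuracy.* Stop each run at time $t^*$, and evaluate both assignments in (3.2) to error $\delta$. The computed sequence is an initial segment of an exact run whose inputs are perturbed by at most $\delta$ per coefficient. Each of the two perturbations has $\beta$-norm at most $D\delta$. By linearity and Definition 3.2, the outputs change by at most $2D^{10}\delta$ in $\beta$-norm.

Evaluation at $w_j$ does not increase this error. Since $|w_j|=e^{-2\beta}$, truncating a series $a$ at $t^*$ changes $a(w_j)$ by at most $e^{-\beta t^*}\|a\|_\beta$.

There are a constant number of other stages: multiplication by $G^\top$, inversion of the $c^{(1)}(w_j)$, interpolation, and the sum (B.2). By the bounds above, each amplifies small errors by at most $D^{O(1)}(1+\|Y\|)$. It therefore suffices to make $\delta$ and $e^{-\beta t^*}$ smaller than $\nu/(D(1+\|Y\|))^{O(1)}$. This gives $t^*=\widetilde O(1/\beta)$. All numbers have magnitude at most $e^{O(\beta t^*)}D^{O(1)}(1+\|Y\|)$, so polylogarithmically many bits suffice.

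*Time.* Each step uses $O(m)$ of the operations in Definition 3.1. By Fact 2.5, the controller takes total time $\widetilde O(t^*m^\omega)$.

Only the small series $c$ and $G^\top x$ are evaluated at the nodes. Since $w_j^N=-e^{-2\beta N}$, these evaluations, the interpolation and the scalars $\gamma_t$ all reduce to FFTs of length $N$. The inversions take time $\widetilde O(Nm^\omega)$. The sum (B.2) is accumulated during Run 3. As $\beta\ge\sqrt\varepsilon$, the total is $\widetilde O(\mathcal T)$. $\square$

## C Main Matrix-Algebra Lemmas

In this appendix a $\beta$-controller is available. The matrix $Z$ consists of at most four blocks $f_i(H)G$, where each $f_i$ is $1$, $F$ or $(1\pm x)^qF$, and $q=\lceil\beta N\rceil=O(\log D)$. Thus $\|Z\|\le D^{O(\log D)}$.

### C.1 Implicit Rayleigh–Ritz

**Lemma C.1.** *In time $\widetilde O(\mathcal T)$ one can compute the singular values of $Z$ to within $1$, a matrix $C$, and $\Sigma=\mathrm{diag}(\vartheta_1,\vartheta_2,\dots)$ with $|\vartheta_1|\ge|\vartheta_2|\ge\cdots$, such that some orthonormal $W$ satisfies*
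$$\|ZC-W\|\le D^{-300},\qquad\|W^\top HW-\Sigma\|\le D^{-300},\qquad\|(I-WW^\top)Z\|\le1.$$
*If $\mathrm{sv}_j(Z)\ge1$, then $W$ has at least $j$ columns. The matrices $ZC$ and $(ZC)^\top G$ can be computed to any error in the same time.*

*Proof.* The blocks of $Z^\top Y$ are $G^\top f_i(H)Y$. Also $ZC=\sum_if_i(H)(GC_i)$, where the $C_i$ are the row blocks of $C$. So Theorem 3.3 lets us apply $Z$ and $Z^\top$ to $O(m)$ columns in time $\widetilde O(\mathcal T)$. In particular, we can compute $Z^\top Z$, $Z^\top HZ$ and $Z^\top G$.

Use Fact 2.4 to obtain $\|Z^\top Z-ESE^\top\|\le\delta$, with $S$ diagonal and $E$ orthogonal. This gives the singular values. Let $S_1$ hold the entries of $S$ that are at least $1/2$, and split $E=(E_1,E_2)$ accordingly. The claim on the number of columns follows from Weyl's inequality.

The Gram matrix of $ZE_1S_1^{-1/2}$ is within $2\delta$ of $I$. Hence $ZE_1S_1^{-1/2}$ is within $2\delta$ of its orthonormal polar factor $W_0$, which has the same range. It follows that
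$$\|(I-W_0W_0^\top)Z\|\le\|ZE_2\|\le\sqrt{1/2+\delta}\le1.$$

From $Z^\top HZ$ we obtain $W_0^\top HW_0$ to error $\delta D^{O(\log D)}$. Diagonalize it approximately as $E'\Sigma E'^\top$. Put $W=W_0E'$, and let $C$ be the computed value of $E_1S_1^{-1/2}E'$. A sufficiently small $\delta=D^{-O(\log D)}$ gives the stated errors. $\square$

Compression does not increase singular values, so
$$|\vartheta_i|\le|\mu_i|+D^{-300}.\tag{C.1}$$

### C.2 Capturing the Large Eigenvalues

For $e$ in the range of $U_k$, define $\pi(e)=(U_k^\top G)^+U_k^\top e$. Since $G$ is a probe,
$$\|\pi(e)\|\le\|e\|,\qquad G\pi(e)=e+e',\qquad U_k^\top e'=0,\qquad\|e'\|\le D\|e\|.\tag{C.2}$$

**Lemma C.2.** *Suppose $\rho_{k+1}\le\beta/12$ and $F(H)G$ is a block of $Z$. Put $\chi=\cosh(\beta/8)$, and let $\mathcal U$ be the span of the $u_i$ with $|\mu_i|\ge\chi$. There is a symmetric $H'$ that equals $H$ on $\mathcal U$, has norm at most $\chi$ on $\mathcal U^\perp$, and satisfies*
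$$\|W\Sigma W^\top-H'\|\le D^{-297}.$$
*Consequently, every Lipschitz $\varphi$ that vanishes on $[-\chi,\chi]$ satisfies*
$$\|\varphi(H)-W\varphi(\Sigma)W^\top\|\le D^{-296}\,\mathrm{Lip}(\varphi).\tag{C.3}$$

*Proof.* The space $\mathcal U$ lies in the range of $U_k$. Let $u\in\mathcal U$ be a unit vector. By (3.4), $u=F(H)e$ for some $e\in\mathcal U$ with $\|e\|\le4\exp(-\beta N/8)$. By (C.2), $F(H)G\pi(e)=u+F(H)e'$, and
$$\|F(H)e'\|\le2\exp(\beta N/12)\cdot4D\exp(-\beta N/8)\le8D^{-299}.$$
Write $P=WW^\top$. Since $\|(I-P)Z\|\le1$,
$$\|(I-P)u\|\le\|\pi(e)\|+8D^{-299}\le9D^{-299}.$$

Let $Q$ project onto $\mathcal U$, and put $P'=Q+(I-Q)P(I-Q)$. Then
$$P'-P=Q(I-P)+(I-Q)(I-P)Q,$$
so $\|P'-P\|\le18D^{-299}$.

The matrix $P'$ is the identity on $\mathcal U$ and a contraction of $\mathcal U^\perp$. Hence $H'=P'HP'$ has the required form, and
$$\|H'-W\Sigma W^\top\|\le\|H'-PHP\|+D^{-300}\le36D^{-298}+D^{-300}\le D^{-297}.$$
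Finally, $\varphi(H')=\varphi(H)$ and $\varphi(W\Sigma W^\top)=W\varphi(\Sigma)W^\top$. Fact 2.6 gives (C.3). $\square$

## D Proof of Theorem 3.4: Learning the Controller

**Lemma D.1** (the test). *If Line 2 of Algorithm 1 rejects at level $\beta$, then $\rho_{k+1}\ge\beta/20$. Otherwise $\rho_{k+1}\le\beta/12$.*

*Proof.* Let $\varsigma=\mathrm{sv}_{k+1}(F(H)G)$. Removing the components along $U_k$ changes $F(H)G$ by a matrix of rank at most $k$. So (3.4) gives $\varsigma\le2De^{N\rho_{k+1}}$. If $\rho_{k+1}<\beta/20$, then $\varsigma+1\le e^{\beta N/16}$ by (3.1), and the test does not reject.

If $\rho_{k+1}>\beta/12$, the probe property and (3.4) give
$$\varsigma\ge\min_{i\le k+1}F(\mu_i)\ge\tfrac14e^{\beta N/12}>e^{\beta N/16}+1,$$
and the test rejects. $\square$

**Lemma D.2** (halving). *Suppose $\beta\ge2\sqrt\varepsilon$ and $\rho_{k+1}\le\beta/12$. From a $\beta$-controller one can compute a $\beta/2$-controller in time $\widetilde O(\mathcal T)$.*

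*Proof.* Apply Lemma C.1 to $Z=F(H)G$.

*Step 1: split the spectrum.* The interval $[\cosh(\beta/8),\cosh(\beta/4)]$ has length at least $3\beta^2/128\ge1/D$. Cut it into $m+1$ equal pieces. There are at most $m$ Ritz values, so some piece has no $|\vartheta_i|$ in its interior. Let $[\chi_1,\chi_2]$ be the middle third of that piece. Its length is at least $D^{-3}$.

By Lemma C.2 and Weyl's inequality, each $\mu_i$ with $|\mu_i|\ge\chi$ is within $D^{-297}$ of a Ritz value. Hence no $|\mu_i|$ lies in $[\chi_1,\chi_2]$.

Let $\varphi(x)$ be $0$ for $|x|\le\chi_1$, be $1$ for $|x|\ge\chi_2$, and be linear in between. Then $\varphi(H)=UU^\top$, where $U$ consists of some columns of $U_k$, possibly none. All other eigenvalues have growth rate at most $\beta/4$. So Lemma B.1 applies to $U$ at level $\beta/2$. We adopt its notation and approximate its $K$ and $h$.

*Step 2: compute small matrices.* By (3.1) and (3.5), the functions $\varphi(x)$, $x\varphi(x)$ and $\varphi(x)/(z_j-x)$ are $D^6$-Lipschitz. For each such function $f$, compute
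$$(G^\top ZC)\,f(\Sigma)\,(G^\top ZC)^\top.$$
By (C.3) and Lemma C.1, this is within $D^{-287}$ of $G^\top f(H)G$. There are $N+2$ functions, so the cost is $\widetilde O(Nm^\omega)$. Using also the $g_j$ from Theorem 3.3, we now know each of the following to within $D^{-286}$:
$$\Gamma^\top\Gamma,\qquad\Gamma^\top\Lambda\Gamma,\qquad h(w_j)=g_j-G^\top\varphi(H)(z_jI-H)^{-1}G.$$

*Step 3: recover $K$.* We have
$$K=(\Gamma^\top\Gamma)^+(\Gamma^\top\Lambda\Gamma)(\Gamma^\top\Gamma)^+.$$
The nonzero eigenvalues of $\Gamma^\top\Gamma$ are at least $1$. So its pseudoinverse is obtained by applying the function $x/\max\{1,x^2\}$, which is $1$-Lipschitz and bounded by $1$. Apply this function to our approximation. Facts 2.4 and 2.6 give $\widehat K$ within $D^{-280}$ of $K$.

*Step 4: recover $h$.* Let $L=\lfloor160\ln D/\beta\rfloor$, which is less than $N$. For $1\le t\le L$,
$$\frac1N\sum_jh(w_j)w_j^{-t}=\sum_{i\ge0}\big(-e^{-2\beta N}\big)^ih_{t+iN}.\tag{D.1}$$
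Let $\widehat h_t$ be the real part of the left side, computed by FFT from the approximate values. Set all other coefficients of $\widehat h$ to zero.

By (2.1), $\|h_t\|\le2D^2te^{\beta t/4}$. Hence
$$\Delta:=\sum_{t>L}e^{-\beta t/2}\|h_t\|\le2D^2\cdot D^{-20}\sum_tte^{-\beta t/8}\le2D^{-17}.$$
There are three contributions to $\|\widehat h-h\|_{\beta/2}$.

- The omitted coefficients contribute $\Delta$.
- The terms with $i\ge1$ in (D.1) contribute at most $\Delta$, because $e^{-\beta t/2-2\beta iN}\le e^{-\beta(t+iN)/2}$.
- The errors in the values $h(w_j)$ contribute at most $Le^{3\beta L/2}D^{-286}\le D^{2+240-286}$.

The total is less than $D^{-16}$, which leaves room for rounding. Lemma B.1 completes the proof. $\square$

*Proof of Theorem 3.4.* Every $\rho_i$ is at most $\ln(2D)\le\beta_0/2$. So (2.2) shows that $(0,0)$ is a $\beta_0$-controller. By Lemmas D.1 and D.2, the algorithm holds a valid controller at each level it reaches. There are $O(\log D)$ levels, and each takes time $\widetilde O(\mathcal T)$.

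Rejection implies $\rho_{k+1}\ge\beta/20\ge\sqrt\varepsilon/20$. Acceptance implies $\rho_{k+1}\le\sqrt\varepsilon/12$. These are the two claimed bounds. $\square$

## E Proofs for Section 4: GenEV Theorems

### E.1 Proof of Theorem 4.1

By Theorem 3.4, the threshold $1$ is accepted, so the bisection is well defined. It takes $O(\log D)$ steps, because $\cosh(\sqrt\varepsilon/20)/\cosh(\sqrt\varepsilon/24)=1+\Omega(\varepsilon)$. The running time follows.

At Line 3 we have $\beta=\sqrt\varepsilon$, a $\beta$-controller, and $\rho_{k+1}\le\beta/12$. Moreover,
$$\text{either}\quad\tau=\eta/4,\qquad\text{or}\quad\rho_{k+1}\ge\beta/24\ \text{ and hence }\ \tau\le|\lambda_{k+1}|.\tag{E.1}$$
Since $G$ is a block of $Z$, we have $\mathrm{sv}_k(Z)\ge1$. So $W$ has at least $k$ columns. Let $V$ consist of the first $k$, and let $\theta_i=\tau\vartheta_i$. The algorithm outputs the corresponding columns of $ZC$, which are within $\eta$ of $V$.

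**(a)** This is immediate from Lemma C.1.

**(b)** The upper bound is (C.1). For the lower bound, recall that $\chi=\cosh(\beta/8)\le1+\varepsilon$.

If $|\mu_i|\ge\chi$, then $\mathrm{sv}_i(H')=|\mu_i|$ in Lemma C.2. So $|\vartheta_i|\ge|\mu_i|-D^{-297}$, which suffices.

Otherwise $|\lambda_i|\le(1+\varepsilon)\tau$. If $\tau=\eta/4$, the lower bound is trivial. In the second case of (E.1), it suffices to prove
$$|\vartheta_k|\ge1-D^{-296},\tag{E.2}$$
since then $|\theta_i|\ge\tau-\eta\ge|\lambda_i|-\varepsilon|\lambda_{k+1}|-\eta$.

To prove (E.2), let $\mathcal U_+$ be the span of the $u_i$ with $i\le k$ and $\mu_i>0$. For a unit vector $e\in\mathcal U_+$, put
$$y=(I+H)^qF(H)G\pi(e)=(I+H)^qF(H)(e+e').$$
Let $y_1$ be the component of $y$ along eigenvalues greater than $1$. The images of $e$ and $e'$ are orthogonal, and $\rho_k\ge\beta/24$. So (3.4) gives $\|y_1\|\ge2^qD^{300}/4$.

The rest of $y$ comes from $e'$, and involves only eigenvalues in $[-\cosh(\beta/12),1]$. On this interval $|(1+x)^qF(x)|\le2^{q+1}$. Indeed, $|F|\le2$ on $[-1,1]$, while to the left of $-1$ we have $|1+x|\le1$ and $|F|\le2\exp(\beta N/12)\le2^{q+1}$.

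Also $\|(I-WW^\top)y\|\le\|\pi(e)\|\le1$. Therefore
$$\|WW^\top y-y_1\|\le1+2^{q+1}D\le D^{-298}\|y_1\|.$$
The Rayleigh quotient of $y_1$ is at least $1$, and $\|H\|\le D$. So $WW^\top y$ is nonzero and has Rayleigh quotient at least $1-4D^{-297}$.

The linear map $e\mapsto WW^\top y$ is thus injective. By Courant–Fischer, $W^\top HW$ has at least $\dim\mathcal U_+$ eigenvalues that are at least $1-4D^{-297}$. The same argument with the block $(I-H)^qF(H)G$ gives $k-\dim\mathcal U_+$ eigenvalues that are at most $-1+4D^{-297}$. This proves (E.2).

**(c)** In both cases of (E.1), $\tau\chi\le\bar\lambda$. So (C.3) applies to the function $x\mapsto\varphi(\tau x)$. For $i>k$, (C.1) gives
$$|\vartheta_i|\le\cosh(\beta/12)+D^{-300}\le\chi.$$
Hence $W\varphi(\tau\Sigma)W^\top=V\varphi(\Theta)V^\top$, and (c) follows. $\square$

### E.2 Proofs of Theorems 4.2 and 4.3

*Two consequences of Theorem 4.1.* Run Algorithm 2 with additive error $\eta'$. Apply part (c) to $\varphi(x)=\mathrm{sign}(x)\max\{|x|-\bar\lambda,0\}$. We have $\|M-\varphi(M)\|\le\bar\lambda$ and $\|\varphi(M)(I-VV^\top)\|\le\eta'$. Thus
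$$\|M(I-VV^\top)\|\le(1+\varepsilon)|\lambda_{k+1}|+2\eta'.\tag{E.3}$$

Next, suppose $\varepsilon=\mathsf{gap}/2$ and $\eta'\le\mathsf{gap}\cdot\lambda_*/4$. Then $\bar\lambda\le(1-\mathsf{gap}/4)|\lambda_k|$, so $|\varphi(\lambda_i)|\ge\mathsf{gap}\cdot\lambda_*/4$ for all $i\le k$. The ranges of $V$ and $U_k$ have equal dimension, so
$$\|(I-U_kU_k^\top)V\|=\|(I-VV^\top)U_k\|\le\frac{4\eta'}{\mathsf{gap}\cdot\lambda_*}.\tag{E.4}$$

*Implementation.* Take $M=B^{-1/2}AB^{-1/2}$ and $G=2\sqrt\kappa\,B^{1/2}\Omega$. Apply Fact 2.3 to the span of $B^{1/2}u_1,\dots,B^{1/2}u_{k+1}$. With probability $1-p/2$, the matrix $G$ is a probe with $m=\widetilde O(k)$ columns.

As in [1], store each vector $x$ as $\mathtt x=B^{-1/2}x$. Then $Mx$ is stored as $B^{-1}A\mathtt x$, the vector $Gc$ is stored as $2\sqrt\kappa\,\Omega c$, and $G^\top x=2\sqrt\kappa\,\Omega^\top B\mathtt x$. No matrix square root is needed. The change of basis distorts norms by at most $\sqrt\kappa$. By Lemma 2.7, the cost is $\Upsilon=\mathsf{nnz}(A)+\mathsf{nnz}(B)\sqrt\kappa$.

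Run Algorithm 2 with failure probability $p/2$. Its stored output is within $\sqrt\kappa\,\eta'$ of $\mathbb V=B^{-1/2}V$. Theorem 4.2 follows from (E.4) with $\eta'=\eta\,\mathsf{gap}\,\lambda_*/(4\sqrt\kappa)$. Theorem 4.3 follows from (a), (b) and (E.3) with $\eta'=\eta/(2\sqrt\kappa)$. $\square$

For the PCA bound in Section 1.2, take $M=X^\top X$, $G=2\Omega$ and $\eta'=\eta^2/2$. Then combine (E.3) with $\|X(I-VV^\top)\|^2\le\|M(I-VV^\top)\|$.

## F Proofs for Section 6: CCA Theorems

The matrix $M=JJ^\top$ has eigenvalues $\sigma_i^2$. It arises as in Appendix E.2 from $B=S_{xx}$ and $A=S_{xy}S_{yy}^{-1}S_{xy}^\top$, with $\kappa'$ in place of $\kappa$. By Lemma 2.7, the cost is $\Upsilon=\mathsf{nnz}(X,Y)(1+\sqrt{\kappa'/n})$.

Run Algorithm 2 with $\eta'=(\eta\varepsilon\sigma_*/(100\kappa'))^4$, taking $\varepsilon=\mathsf{gap}/2$ for Theorem 6.1. This gives the stated running times.

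Since $M\succeq0$, Theorem 4.1(a) gives $\theta_i\ge-\eta'$. Part (b) then gives
$$\sigma_*^2/4\le\sigma_i^2-\varepsilon\sigma_{k+1}^2-\eta'\le\theta_i\le\sigma_i^2+\eta'.\tag{F.1}$$
Let $V'=J^\top V\Theta^{-1/2}$. By (a), $\|V'^\top V'-I\|\le4\eta'/\sigma_*^2$. So $V'$ is within $4\eta'/\sigma_*^2$ of its orthonormal polar factor $V''$. Put
$$\Phi=S_{xx}^{-1/2}V,\qquad\Psi=S_{yy}^{-1/2}V''.$$
These satisfy the two orthonormality constraints. Moreover,
$$S_{yy}^{-1}S_{xy}^\top\Phi\,\Theta^{-1/2}=S_{yy}^{-1/2}V'.$$
Thus, with the final solves carried out to error $\eta/2$, the outputs are within $\eta$ of $\Phi$ and $\Psi$.

*Proof of Theorem 6.1.* The relative gap of $M$ is at least $\mathsf{gap}$. By (E.4) with $\lambda_*=\sigma_*^2$, the component of $V$ outside the top $k$ left singular vectors of $J$ has norm at most $\xi=4\eta'/(\mathsf{gap}\cdot\sigma_*^2)$.

Since $\|J\|\le1$ and $\|\Theta^{-1/2}\|\le2/\sigma_*$, the component of $V''$ outside the top $k$ right singular vectors has norm at most $2\xi/\sigma_*+4\eta'/\sigma_*^2$. Both bounds are at most $\eta$. $\square$

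*Proof of Theorem 6.2.* We have $V^\top JV'=V^\top MV\Theta^{-1/2}$. So $\Phi^\top S_{xy}\Psi=V^\top JV''$ is within $6\eta'/\sigma_*^2$ of $\Theta^{1/2}$. By (F.1),
$$\sigma_i-\varepsilon\sigma_{k+1}-\sqrt{\eta'}\le\sqrt{\theta_i}\le\sigma_i+\sqrt{\eta'}.$$
This proves the first claim.

For the second, $x=S_{xx}^{1/2}\phi$ is a unit vector orthogonal to $V$. By (E.3),
$$\phi^\top S_{xy}\psi\le\|J^\top x\|=\sqrt{x^\top Mx}\le(1+\varepsilon)\sigma_{k+1}+\sqrt{2\eta'}.\qquad\square$$

## References

[1] Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. *ICML*, 2017. arXiv:1607.06017.

[2] Z. Allen-Zhu and Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. *NeurIPS*, 2016.

[3] O. Balabanov, C. Ju, K. He, A. Jeendgar, and M. W. Mahoney. Preconditioning via randomized range deflation (RandRAND). arXiv:2509.19747, 2025.

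[4] O. Balabanov, M. Melnichenko, and M. W. Mahoney. Stable matrix-free Q-less QR via preconditioning and randomization. arXiv:2610.16101, 2026.

[5] M. J. Balas. Finite-dimensional controllers for linear distributed parameter systems: Exponential stability using residual mode filters. *J. Math. Anal. Appl.*, 1988.

[6] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *FOCS*, 2020.

[7] C. Boutsidis and A. Gittens. Improved matrix algorithms via the subsampled randomized Hadamard transform. *SIAM J. Matrix Anal. Appl.*, 2013.

[8] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. *ISSAC*, 2007.

[9] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

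[10] R. Ge, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. *ICML*, 2016.

[11] S. Güttel, E. Polizzi, P. T. P. Tang, and G. Viaud. Zolotarev quadrature rules and load balancing for the FEAST eigensolver. *SIAM J. Sci. Comput.*, 2015.

[12] E. Hairer, C. Lubich, and M. Schlichte. Fast numerical solution of nonlinear Volterra convolution equations. *SIAM J. Sci. Stat. Comput.*, 1985.

[13] P. Kacham and D. P. Woodruff. Faster algorithms for Schatten-$p$ low rank approximation. arXiv:2407.11959, 2024.

[14] V. V. Mai and M. Johansson. Noisy accelerated power method for eigenproblems with applications. arXiv:1903.08742, 2019.

[15] N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Comm. Math. Phys.*, 1996.

[16] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.

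[17] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[18] R. Pass. Matrix multiplication from polynomial packings: A constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

[19] J. C. Perdomo, J. Umenberger, and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. *NeurIPS*, 2021.

[20] Y. Saad. *Numerical Methods for Large Eigenvalue Problems*. SIAM, 2011.

[21] R. Shah. Fast Hermitian diagonalization with nearly optimal precision. arXiv:2408.09880, 2024.

[22] A. Sobczyk, M. Mladenović, and M. Luisier. Invariant subspaces and PCA in nearly matrix multiplication time. *NeurIPS*, 2024.

[23] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

[24] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

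[25] M. R. Wall and D. Neuhauser. Extraction, through filter-diagonalization, of general quantum eigenvalues or classical normal mode frequencies from a small number of residues or a short-time segment of a signal. I. *J. Chem. Phys.*, 1995.

[26] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 1966.
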